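# Strong Structural Controllability of Diffusively Coupled Networks: Short Proofs for the Bounds Based on Distances and Zero Forcing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider leader-follower networks on finite directed graphs under Laplacian dynamics with positive weights. Yazıcıoğlu, Shabbir, Abbas, and Koutsoukos combined the distance-based and zero-forcing-based lower bounds on the dimension of the strong structurally controllable subspace into a bound that is at least as large as both. They also proved that the distance-based bound certifies complete controllability only when the leaders form a zero forcing set. We give short, self-contained proofs of both theorems in their original generality. Each proof comes down to whether a ball of the graph can meet a certain set in exactly one node. Neither of the two earlier bounds is assumed, and both follow from the argument.

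## I. Introduction

In a diffusively coupled network, the interaction graph is often known while the coupling weights are not. It is then useful to know how many dimensions of the state space a given set of leaders controls for every choice of weights. Lower bounds on this number have been derived from *distances* [3], [4] and from *zero forcing* [5]–[7]. Distances measured from the outcome of zero forcing were used for target control in [8]. The two bounds were compared and combined by Yazıcıoğlu, Shabbir, Abbas, and Koutsoukos [1]; see also their journal version [2] and the survey [9].

This paper simplifies the proofs of the two main theorems of [1]. Consider any simple directed graph $G$ with $n$ nodes, leaders $V_\ell$, and Laplacian dynamics with positive weights. Let $\gamma$ be the smallest possible rank of the controllability matrix, $\delta$ the distance-based bound, $\zeta$ the zero-forcing-based bound, and $D$ the derived set of the leaders. Theorems 3.4 and 4.2 of [1] state that

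$$\delta(G,V_\ell)=n\ \Rightarrow\ \zeta(G,V_\ell)=n, \tag{1}$$

$$\max\{\delta(G,V_\ell),\,\zeta(G,V_\ell)\}\le\delta(G,D)\le\gamma(G,V_\ell). \tag{2}$$

In [1], the proof of (2) imports two separately proved theorems: the distance bound of [4], and the invariance of the controllable subspace under zero forcing [7]. We replace both by one lemma, which rests on the fact that the supports of orthogonal vectors cannot share exactly one node. The proof of (1) in [1] reorders a sequence of distance vectors, invokes a lemma on longest sequences, and verifies an entire schedule of infections. We look only at the final white set and take one step along a shortest path. These comparisons, and the theorem numbers, refer to the text of [1] and not to that of [2].

Several ingredients are borrowed. The link between matrix powers and distances is used in [3], [4], and Lemma 2.1 is the combinatorial core of the triangularity argument in [4]. Propagating the zeros of a null vector goes back to [5], and the step along a shortest path is taken from [1]. Our contribution is the formulation in terms of balls, which lets one lemma serve both methods and makes the other steps unnecessary.

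Section II sets up the notation. Section III compares the bounds and proves (1). Section IV proves (2) and does not depend on Section III. Section V contains concluding remarks.

## II. Preliminaries

### A. Graph Basics

Let $G=(V,E)$ be a simple directed graph with $n$ nodes. No connectivity is assumed. If $(v,b)\in E$, then $v$ is an *in-neighbor* of $b$. The *distance* $d(v,b)$ is the length of a shortest directed path from $v$ to $b$, or $\infty$ if there is none. For an integer $k\ge0$, the *ball* with center $b$ and radius $k$ is

$$N_k(b)=\{v\in V: d(v,b)\le k\}.$$

Thus $N_0(b)=\{b\}$, and $N_1(b)$ consists of $b$ and its in-neighbors. Vectors are indexed by $V$. We write $e_b$ for the unit vector at $b$, and $\operatorname{supp}(y)=\{v:y_v\ne0\}$.

### B. System Model

Given positive edge weights $w$, the *Laplacian* $L_w$ has entry $-w(v,z)$ at each $(v,z)\in E$, zeros elsewhere off the diagonal, and zero row sums. The *leaders* form a nonempty set $V_\ell\subseteq V$, and the other nodes are *followers*. The dynamics are

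$$\dot x=-L_wx+Bu,$$

where the columns of $B$ are the vectors $e_\ell$ with $\ell\in V_\ell$.

### C. Strong Structural Controllability

The *controllable subspace* $\mathcal R_w$ is the column space of

$$\Gamma_w=\begin{bmatrix}B&(-L_w)B&\cdots&(-L_w)^{n-1}B\end{bmatrix}.$$

It contains $e_\ell$ for each leader $\ell$, and it is $L_w$-invariant by the Cayley–Hamilton theorem. The *dimension of the strong structurally controllable subspace* is

$$\gamma(G,V_\ell)=\min_{w>0}\operatorname{rank}\Gamma_w.$$

### D. Distance-based Lower Bound: $\delta(G,V_\ell)$

**Definition** (*PMI Sequence* [1], [4]). Let $X\subseteq V$. Consider distinct nodes $v_1,\dots,v_p$, each having a finite distance to some node of $X$. They form a *pseudo-monotonically increasing (PMI) sequence for $X$* if, for each $i$, some $b_i\in X$ satisfies $d(v_i,b_i)<d(v_j,b_i)$ for all $j>i$. The greatest length of such a sequence is $\delta(G,X)$.

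This is the definition in [1], with nodes listed in place of their distance vectors. Equivalently, for each $i$, some ball $N$ centered in $X$ satisfies

$$N\cap\{v_i,\dots,v_p\}=\{v_i\}. \tag{3}$$

Indeed, for $i<p$ take the center $b_i$ and the radius $d(v_i,b_i)$, which is finite because the inequality is strict. For $i=p$, take any ball centered in $X$ that contains $v_p$. Conversely, (3) with $N=N_k(b)$ gives $d(v_i,b)\le k<d(v_j,b)$ for all $j>i$.

**Lemma 2.1.** *If $T$ is a nonempty set of nodes from a PMI sequence for $X$, then some ball centered in $X$ meets $T$ in exactly one node.*

*Proof.* Apply (3) to the first $v_i$ that lies in $T$. ∎

### E. Zero-forcing-based Lower Bound: $\zeta(G,V_\ell)$

**Definition** (*Zero Forcing and Derived Set*). Color the nodes of $X\subseteq V$ black and all others white. A black node $b$ whose only white in-neighbor is $v$ may *infect* $v$, turning it black. The final set of black nodes, reached when no infection is possible, is the *derived set* $\operatorname{dset}(G,X)$. If it equals $V$, then $X$ is a *zero forcing set*.

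Throughout, $D=\operatorname{dset}(G,V_\ell)$ and $\zeta(G,V_\ell)=|D|$. If $W$ is the current white set, then a black node $b$ can infect $v$ precisely when

$$N_1(b)\cap W=\{v\}. \tag{4}$$

Conditions (3) and (4) have the same form: a ball meets a set in exactly one node.

## III. Comparison of Bounds

### A. Cases Favoring the Distance-based Bound

For completeness, we include the two auxiliary comparisons of [1]. They are not used later, and the argument for (a) is the one given there.

**Theorem 3.1** ([1, Theorems 3.1 and 3.2]). *We have $\delta(G,V_\ell)>\zeta(G,V_\ell)$ in each of the following cases:*

*(a) every leader has at least two followers among its in-neighbors;*

*(b) $V_\ell=\{\ell\}$, every node has a finite distance to $\ell$, and $\delta(G,V_\ell)<n$.*

*Proof.* (a) No infection is possible, so $\zeta(G,V_\ell)=|V_\ell|$. List the leaders and then one follower that is an in-neighbor of a leader. This sequence satisfies (3) with radii $0,\dots,0,1$.

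(b) Split $V$ into nonempty layers $0,\dots,r$ by distance to $\ell$. One node from each layer, in order, gives a PMI sequence, so $r+1\le\delta(G,V_\ell)<n$. Hence some layer has at least two nodes. Let $k\ge1$ be the first such layer, so that $N_{k-1}(\ell)$ has $k$ nodes. Among these, only the node in layer $k-1$ has in-neighbors outside the ball, and they include all of layer $k$. The infection therefore never leaves the ball, and $\zeta(G,V_\ell)\le k\le r<\delta(G,V_\ell)$. ∎

### B. Certifying Complete Controllability

We now prove (1) by examining the nodes that are never infected.

**Theorem 3.2** ([1, Theorem 3.4]). *For any graph $G$ with $n$ nodes and any leaders $V_\ell$, if $\delta(G,V_\ell)=n$, then $\zeta(G,V_\ell)=n$.*

*Proof.* Suppose that the final white set $W=V\setminus D$ is nonempty. Some PMI sequence for $V_\ell$ contains every node, so Lemma 2.1 gives a leader $b$, a radius $k$, and a node $v$ with

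$$N_k(b)\cap W=\{v\}.$$

Since $b$ is black, $v\ne b$. Let $z$ be the node after $v$ on a shortest path from $v$ to $b$. Then $d(z,b)\le k-1$, so $v\in N_1(z)\subseteq N_k(b)$, and hence $N_1(z)\cap W=\{v\}$. As $z\neq v$, the node $z$ is black, and by (4) it can infect $v$. This is impossible because the process has ended. ∎

**Remark 3.3.** The proof needs only that the centers are black and that $W$ lies within the sequence. It therefore shows more: if $P$ is the node set of any PMI sequence for $X$, then $X\cup(V\setminus P)$ is a zero forcing set. A conclusion of this form is obtained algebraically for target controllability in [8, Theorem 11]. A nonempty final white set is a *fort* in the terminology of [10].

## IV. Combined Bound: $\delta(G,D)$

The dynamics enter the proof of (2) through the following lemma.

**Lemma 4.1.** *Fix positive weights $w$. If $e_b\in\mathcal R_w$ and $y\perp\mathcal R_w$, then no ball centered at $b$ meets $\operatorname{supp}(y)$ in exactly one node.*

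*Proof.* We use the standard shift $M=cI-L_w$, with $c$ larger than every diagonal entry of $L_w$. The entry $M_{vz}$ is positive if $d(v,z)\le1$ and zero otherwise. No cancellation occurs in the powers of $M$, so

$$\operatorname{supp}(M^ke_b)=N_k(b)\qquad\text{for all }k\ge0.$$

Since $\mathcal R_w$ is $M$-invariant, it contains $M^ke_b$, and thus $\sum_v y_v[M^ke_b]_v=0$. The nonzero terms of this sum are indexed by $N_k(b)\cap\operatorname{supp}(y)$. A vanishing sum cannot have exactly one nonzero term. ∎

**Theorem 4.2** ([1, Theorem 4.2]). *For any graph $G$ and any leaders $V_\ell$ with derived set $D$,*

$$\max\{\delta(G,V_\ell),\,\zeta(G,V_\ell)\}\le\delta(G,D)\le\gamma(G,V_\ell).$$

*Proof.* Fix positive weights $w$. First, we show that $e_b\in\mathcal R_w$ for every black node $b$. This holds initially. Suppose that it holds just before $b$ infects $v$. Every $y\perp\mathcal R_w$ then vanishes on the black nodes, so $N_1(b)\cap\operatorname{supp}(y)\subseteq\{v\}$ by (4). Lemma 4.1 gives $y_v=0$. Hence $e_v\in(\mathcal R_w^\perp)^\perp=\mathcal R_w$.

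Next, take a longest PMI sequence for $D$. A linear dependence among the corresponding rows of $\Gamma_w$ would be a nonzero vector $y\perp\mathcal R_w$ supported within the sequence. By Lemma 2.1, some ball centered in $D$ would meet $\operatorname{supp}(y)$ in exactly one node, contrary to Lemma 4.1. Thus $\operatorname{rank}\Gamma_w\ge\delta(G,D)$ for every $w$, which is the second inequality.

Finally, a PMI sequence for $V_\ell$ is also one for $D\supseteq V_\ell$, and any ordering of $D$ satisfies (3) with balls of radius zero. These two facts give the first inequality. ∎

**Remark 4.3.** The proof extends to the *distance-information preserving* matrices of [8]. These are the real matrices $Q$ whose nonzero off-diagonal entries occur exactly at the edges, and for which $[Q^k]_{vb}\ne0$ whenever $d(v,b)=k$. When $Q$ replaces $-L_w$, only Lemma 4.1 needs checking. If $N_k(b)\cap\operatorname{supp}(y)=\{v\}$, decrease $k$ to $d(v,b)$. Since $Q^ke_b$ vanishes outside $N_k(b)$, we obtain the contradiction $0=y^TQ^ke_b=y_v[Q^k]_{vb}\ne0$.

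**Remark 4.4.** As observed in [1], the first inequality can be strict. For an example, take nodes $1,\dots,6$ and leaders $\{1,2\}$. Let nodes $1$, $2$, and $3$ have the in-neighbor sets $\{2,3\}$, $\{4,5,6\}$, and $\{4,5\}$, respectively, with no other edges. Then $D=\{1,2,3\}$, so $\zeta(G,V_\ell)=3$. Nodes $4,5,6$ have identical distances to the leaders, so $\delta(G,V_\ell)\le4$. However, the sequence $1,2,3,4,6$ satisfies (3) with the balls $N_0(1),N_0(2),N_0(3),N_1(3),N_1(2)$, so $\delta(G,D)\ge5$.

## V. Conclusion

We gave self-contained proofs of the comparison theorems and the combined bound of [1] for directed networks with positive Laplacian weights. A step of a PMI sequence and a step of zero forcing both require a ball that meets a set in exactly one node. A ball centered in the derived set never meets the final white set in this way, which yields (1). Nor does it meet the support of a left null vector of the controllability matrix in this way, which yields (2).
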